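# Deterministic Strategyproof Apportionment of Additive Shares, and the Price of Determinism beyond Them

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer selection, the reviews can determine what share of $k$ prizes each of $\ell$ clusters of candidates deserves. These shares must be rounded to integers that sum to $k$, without letting a cluster influence its own number. Aziz, Lev, Mattei, Rosenschein, and Walsh round by a lottery and argue that randomization is necessary.

We show that their mechanism does not need the lottery. First, for strategyproof shares that are additive in the reports, including their Dollar shares, we give a deterministic strategyproof rule that allocates exactly $k$ seats and rounds every quota up or down. It avoids their impossibility theorem by reading the reports as well as the quotas. Second, for Dollar shares and $\ell\ge3$, no such rule is also committee monotone. For additive shares, committee monotonicity can be had deterministically with error below $\log_2(k+1)$. Third, for general strategyproof shares that are bounded away from zero, the worst-case error of the best deterministic strategyproof rounding tends to exactly $(\ell-1)/2$ seats as $k\to\infty$. The bound is attained by an explicit rule that weights reviewers by their own standing.

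## 1 Introduction

Many communities divide prizes, grants, or seats according to the opinions of the people who hope to receive them. If the resource is divisible, it is easy to remove the incentive to lie. Each participant splits a fixed budget among the others, so nobody affects her own share [9]. Grants and seats are indivisible, however, and rounding can bring the incentive back. A participant who rearranges the remainders of her rivals may win the last seat for herself.

Aziz et al. [2] met this problem in designing ExactDollarPartition. Their mechanism divides the agents into clusters, computes a fractional quota for each cluster from the reviews, and rounds the quotas by a lottery. They justify the lottery by an impossibility theorem, which they call the curse of determinism. They conclude that selecting exactly $k$ agents in a strategyproof way requires randomized apportionment.

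The lottery has a cost. Identical reviews can produce different winners, and the incentive guarantee concerns only reviewers who do not yet know the random draw. We ask when strategyproof fractional shares can be rounded deterministically, or by a lottery whose draw is published before the reviews are written.

**Contributions.** First, we show that *additive* strategyproof shares, which include the Dollar shares, need no lottery (Theorem 1). Our rule is deterministic, strategyproof, and monotone. It allocates exactly $k$ seats and satisfies the quota rule, for all $k$ and $\ell$. With a uniformly random public seed, it reproduces every selection probability of ExactDollarPartition. The impossibility theorem of [2] concerns rules that see only the quotas. Ours sees one more number.

Second, we identify what determinism does rule out. For Dollar shares and $\ell\ge3$, a deterministic strategyproof rule cannot satisfy both the quota rule and committee monotonicity (Theorem 2). For all additive strategyproof shares, it can be committee monotone with error below $\log_2(k+1)$, whatever the number of clusters (Theorem 3).

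Third, we find the price of determinism for general strategyproof shares. If the reports interact at most $d$ at a time and the quotas are large enough, an error of $\min\{\lceil(d+1)/2\rceil,(\ell-1)/2\}$ seats suffices (Theorem 4). The constant $(\ell-1)/2$ is optimal as $k\to\infty$ (Theorem 5 and Corollary 3). Already with four clusters, a simple way of weighting reviewers by their standing makes the quota rule unattainable without a lottery for large $k$. Finally, for a suitably constructed objective with one winner among $n$ agents, requiring strategyproofness for every random draw loses a factor $\Omega(n/\log n)$ (Theorem 6).

## 2 Discussion and Related Work

Impartial division of a divisible resource is due to de Clippel, Moulin, and Tideman [9]. Impartial selection was introduced by Alon et al. [1] and Holzman and Moulin [13], who proved strong limits on deterministic mechanisms. Later mechanisms relax the number of winners [5, 15] or give deterministic guarantees on the winners' scores [7, 8]. Our goal is different: we take a fractional mechanism as given and preserve each of its shares.

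The closest work is [2]. Its Lemma 1 and Theorem 4 treat the allocation as a function of the quota vector. We do not dispute that result, but Theorem 1 shows that it does not extend to rules with access to the reviews. The apportionment literature also takes the quotas as its input. Balinski and Young [4] gave a deterministic rule that satisfies quota and committee monotonicity. Gölz, Peters, and Procaccia [11] gave a lottery that satisfies both and is also unbiased.

Budish et al. [6] study when a fractional allocation is a lottery over feasible allocations. We need to decompose a whole mechanism, so that each component remains strategyproof. Niemeyer and Preusser [16] showed that for peer mechanisms this is not always possible. Theorem 1 gives a class where it is possible, and Theorems 5 and 6 measure how badly it can fail.

We use several known tools. Rounding cumulative sums is the systematic sampling of Madow [14], which Grimmett [12] applied to apportionment. Separating forward from backward votes along an order of the agents appears in Bjelde, Fischer, and Klimm [5]. The new step in Theorem 1 is to shift the cumulative sums by the total backward vote. Theorem 3 uses the van der Corput sequence [17]. Theorem 5 uses the Cauchy–Schwarz argument of Babai, Nisan, and Szegedy [3] and the weak regularity argument of Frieze and Kannan [10].

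## 3 Setup and Survey of Share Rules

There are $\ell$ clusters, indexed by $[\ell]=\{1,\dots,\ell\}$, and $k\ge1$ seats. Cluster $j$ submits a report $v_j$ from a set $\Omega_j$. A *share rule* maps each profile $v\in\prod_j\Omega_j$ to a nonnegative vector $x(v)$ with sum $1$. It is *strategyproof* if $x_i$ does not depend on $v_i$. The *quota* of cluster $i$ is $s_i=kx_i$.

### 3.1 Share Rules

**Dollar [2, 9]:** Cluster $j$ has a fixed weight $w_j>0$, where $\sum_jw_j=1$. It reports a probability vector $v_j$ over the other clusters, and $x_i=\sum_{j\ne i}w_jv_j(i)$. In ExactDollarPartition, $w_j$ is the fraction of agents in cluster $j$, and $v_j(i)$ is the average normalized score that its members give to cluster $i$ in total.

**Additive rules:** A share rule is *additive* if
$$x_i(v)=c_i+\sum_j a_{ji}(v_j).$$
Each row sum $\sum_i a_{ji}(v_j)$ is constant, because the shares sum to $1$. If the rule is strategyproof, then $a_{ii}$ is constant, and we take it to be $0$. Dollar is additive.

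**$d$-Step Dollar:** Aziz et al. close by suggesting that some reviewers' opinions should count for more. Here is one strategyproof way to do that. Fix $1\le d\le\ell-2$ and $0<\delta<1/(\ell-1)$. Reports are as in Dollar, with $v_j(i)>\delta$ for all $i\ne j$.

A token starts at cluster $j$ with probability $w_j$ and is passed $d$ times. Each holder passes it to a cluster that has not yet held it, with probabilities proportional to the holder's report. The share $x_i$ is the probability that the token ends at $i$. A path that ends at $i$ never uses $v_i$, so the rule is strategyproof. For $d=1$ it is Dollar. For $d=2$, the weight of a cluster in the final vote is its own Dollar share.

### 3.2 Properties of Apportionment Rules

Given a share rule, a deterministic *apportionment rule* maps $v$ and $k$ to a nonnegative integer vector $t$ with sum exactly $k$. Its *error* for cluster $i$ is $|t_i-s_i|$.

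- **Strategyproofness:** $t_i$ does not depend on $v_i$.
- **Quota rule:** $t_i\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$.
- **Monotonicity:** If one report changes and no share other than $x_i$ rises, then $t_i$ does not fall. This is monotonicity under reinforcement, which differs from population monotonicity.
- **Committee monotonicity:** No $t_i$ falls when $k$ increases.

A randomized rule is *strategyproof in distribution* if the distribution of $t_i$ does not depend on $v_i$. It is *universally strategyproof* if it is a lottery over deterministic strategyproof rules, in which case the draw can be published in advance. It is *unbiased* if $\mathbb E\,t_i=s_i$.

For every strategyproof share rule, the lottery of [2] is unbiased, satisfies quota, and is strategyproof in distribution.

## 4 RotatedDollarPartition

Lay the shares end to end on a line, in the order $1,\dots,\ell$. Cluster $i$ cannot change the length of its interval. It can slide the interval, by shifting support between the clusters before it and those after it. The displacement equals the change in its support for the clusters before it. We therefore move the whole picture back by the total support that clusters give to earlier clusters. This one correction cancels every cluster's effect on its own interval.

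> **Algorithm 1: RotatedApportionment**
>
> **Input:** An additive strategyproof share rule, a profile $v$, a number of seats $k$, and a fixed $u\in[0,1)$.
>
> 1. Set $\beta\gets\sum_{m<j}a_{jm}(v_j)$, where the sum is over all pairs $m<j$.
> 2. Set $p_i\gets x_1+\dots+x_i-\beta$ for $i=0,\dots,\ell$.
> 3. Return $t_i\gets\lfloor kp_i+u\rfloor-\lfloor kp_{i-1}+u\rfloor$ for $i=1,\dots,\ell$.

RotatedDollarPartition is ExactDollarPartition with Algorithm 1 in place of the lottery. It selects the $t_i$ members of cluster $i$ with the highest scores from outside the cluster. We fix the partition, the review assignment, and a tie-breaking order. As in [2], each cluster has at least $k$ members.

**Example 1.** Example 1 of [2] has $k=5$ and quotas $s\approx(1.220,\,1.218,\,1.017,\,1.545)$. Its reviews give $k\beta\approx2.584$, so
$$(kp_0,\dots,kp_4)\approx(-2.584,\,-1.363,\,-0.146,\,0.871,\,2.416).$$
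With $u=0$ the allocation is $(1,1,1,2)$. Suppose that cluster 2 moves all its support to cluster 4. The endpoints become
$$(-1.790,\,-1.363,\,-0.146,\,0.625,\,3.210),$$
and the allocation becomes $(0,1,1,3)$. Neither endpoint of cluster 2 has moved. Without the correction $\beta$, cluster 2 could win a second seat by lowering $s_1$ to $0.9$.

**Theorem 1.** *Let $x$ be an additive strategyproof share rule. For all $\ell$, $k$, and $u$, RotatedApportionment allocates exactly $k$ seats, satisfies the quota rule, and is strategyproof and monotone. If $u$ is uniform on $[0,1)$, it is unbiased and uses at most $\ell$ allocations at each profile.*

We first prove a lemma.

**Lemma 1.** *Neither $p_{i-1}$ nor $p_i$ depends on $v_i$. If one report changes and no share other than $x_i$ rises, then $p_{i-1}$ does not rise and $p_i$ does not fall.*

*Proof.* Cluster $j$ contributes $\sum_{m\le i}a_{jm}-\sum_{m<j}a_{jm}$ to $p_i$. Since $a_{jj}=0$,
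$$p_i=\sum_{m\le i}c_m+\sum_{j<m\le i}a_{jm}(v_j)-\sum_{i<m<j}a_{jm}(v_j).\tag{1}$$
Only reports $v_j$ with $j<i$ or $j>i+1$ occur in (1). Applying this to $p_i$ and to $p_{i-1}$ proves the first claim.

For the second claim, let cluster $j\ne i$ change its report. No entry $a_{jm}$ with $m\ne i$ rises, and the row sum is constant. Hence a partial row sum that omits $a_{ji}$ does not rise, and one that includes $a_{ji}$ does not fall.

If $j<i$, then (1) adds a sum of the first kind to $p_{i-1}$ and a sum of the second kind to $p_i$. If $j>i$, it subtracts a sum of the second kind from $p_{i-1}$ and a sum of the first kind from $p_i$. ∎

*Proof of Theorem 1.* Since $p_\ell-p_0=1$, the sum of the $t_i$ telescopes to $k$. We have $kp_i-kp_{i-1}=s_i$, and $\lfloor y+s\rfloor-\lfloor y\rfloor\in\{\lfloor s\rfloor,\lceil s\rceil\}$ for all real $y$ and $s$. This gives the quota rule and nonnegativity. Strategyproofness and monotonicity follow from Lemma 1.

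For uniform $u$ we have $\mathbb E\lfloor y+u\rfloor=y$, so $\mathbb E\,t_i=s_i$. The allocation is right-continuous and periodic in $u$ with period $1$. It changes only at the at most $\ell$ points $-kp_i$ modulo $1$, so it takes at most $\ell$ values. ∎

**Corollary 1.** *For each $u$, RotatedDollarPartition is deterministic and selects exactly $k$ agents. No coalition within a cluster can change which members of that cluster are selected. A selected agent remains selected if a reviewer raises her normalized score and raises no other. For uniform $u$, every agent has the same selection probability as under ExactDollarPartition.*

*Proof.* A cluster affects neither its own $t_i$ nor its internal ranking. Reinforcing an agent does not worsen her rank and raises no other cluster's share. Under both mechanisms, $t_i$ takes values in $\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$ and has mean $s_i$, which determines its distribution. ∎

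The theorem also applies without a partition.

**Corollary 2.** *Suppose that a randomized mechanism selects exactly $k$ agents, and that each agent's selection probability is additive in the reports and independent of her own. Then some lottery over deterministic strategyproof mechanisms, each selecting exactly $k$ agents, has the same selection probabilities.*

*Proof.* Treat each agent as a cluster whose quota is her selection probability. The quota rule gives $t_i\in\{0,1\}$. ∎

## 5 A Committee Monotone Apportionment Rule

### 5.1 What Remains of the Curse of Determinism

With a random seed, Algorithm 1 is committee monotone in probability, as is the lottery of [2]. We now show that no rule with its other properties can be committee monotone outcome by outcome.

**Theorem 2.** *Consider Dollar shares with $\ell\ge3$, and suppose that $kw_j>2$ for all $j$. If a deterministic strategyproof rule satisfies quota for both $k$ and $k+1$ seats, then at some profile a cluster loses a seat when $k$ increases to $k+1$.*

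*Proof.* Let clusters $4,\dots,\ell$ give all their support to cluster 1. Let each $j\in\{1,2,3\}$ give $y_j\in[0,1]$ to $j+1$ and $1-y_j$ to $j-1$, with indices modulo 3. By the quota rule, only the first three clusters receive seats.

Thus $t_1=k-t_2-t_3$, where $t_2$ ignores $y_2$ and $t_3$ ignores $y_3$. Since $t_1$ ignores $y_1$, we can write $t_1=g_3(y_3)-g_2(y_2)$ with integer-valued functions $g_2,g_3$. Put $\rho_j(y)=g_j(y)-kw_jy$. Then
$$t_1-s_1=\rho_3(y_3)-\rho_2(y_2)+\text{constant}.$$

The *oscillation* of a function is its supremum minus its infimum. By quota, the oscillations of $\rho_2$ and $\rho_3$ sum to at most $2$. Each $\rho_j$ takes every value modulo $1$, so each oscillation is at least $1$. Both therefore equal $1$.

Hence, for some constant $b_j$, the value $g_j(y)$ is always an integer nearest to $kw_jy+b_j$. So $g_j$ has at least two jumps in $(0,1)$, and consecutive jumps are exactly $1/(kw_j)$ apart.

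For $k+1$ seats we likewise obtain functions $g_j'$ whose jumps are $1/((k+1)w_j)$ apart. Thus $g'_2-g_2$ and $g'_3-g_3$ are both nonconstant and integer-valued. The change in $t_1$ therefore has oscillation at least $2$. Under committee monotonicity, this change would always be $0$ or $1$. ∎

### 5.2 Logarithmic Error Suffices

The endpoints $p_i$ do not depend on $k$. We can therefore hand out the seats one at a time.

**Theorem 3.** *Every additive strategyproof share rule has a deterministic apportionment rule that is strategyproof, monotone, and committee monotone, and that satisfies $|t_i-s_i|<\log_2(k+1)$ for all $i$ and $k$. It satisfies quota whenever $k$ is a power of two.*

*Proof.* The arcs $I_i=(p_{i-1},p_i]$, taken modulo $1$, partition the circle. For $h=\sum_r b_r2^r$ in binary, let $z_h=\sum_r b_r2^{-r-1}$. Give seat $h+1$ to the cluster whose arc contains $z_h$, for $h=0,1,\dots,k-1$. This rule is committee monotone. It is strategyproof and monotone by Lemma 1.

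The binary expansion of $k$ splits $\{0,\dots,k-1\}$ into blocks of the form $\{c2^r,\dots,(c+1)2^r-1\}$, with one block for each nonzero digit. The points $z_h$ of such a block are equally spaced around the circle. So $I_i$ contains $\lfloor2^rx_i\rfloor$ or $\lceil2^rx_i\rceil$ of them. Each block contributes an error below $1$, and there are at most $\log_2(k+1)$ blocks. ∎

Adding one uniform random number to all the $z_h$ makes this rule unbiased and preserves its other properties.

## 6 Analytical Comparison with Lotteries

We now allow arbitrary strategyproof share rules, with $\ell\ge3$. A share rule has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ reports. The $d$-Step Dollar rule is an example.

Fix a reference profile $v^\circ$. For a function $f$ of the profile and $S\subseteq[\ell]$, define
$$f^S(v)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(v_T,v^\circ_{-T}).$$
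Inclusion–exclusion gives $f=\sum_Sf^S$. The term $f^S$ depends only on $v_S$, and it vanishes whenever $v_j=v_j^\circ$ for some $j\in S$. It vanishes identically if $f$ ignores a report in $S$. In particular, a rule of degree at most $d$ has no terms with $|S|>d$.

**Lemma 2.** *Suppose that $f_i$ ignores $v_i$ for each $i$, and that $\sum_if_i$ is constant. For $S\ne\emptyset$, the vector $f^S$ has sum zero and vanishes in the coordinates of $S$. Consequently $f^S=0$ whenever $|S|\ge\ell-1$.*

*Proof.* If $i\in S$, then $f_i^S=0$ because $f_i$ ignores $v_i$. The constant $\sum_if_i$ ignores every report, so $\sum_if_i^S=0$. A vector with sum zero and at most one nonzero coordinate is zero. ∎

Thus every strategyproof share rule has degree at most $\ell-2$.

### 6.1 Rounding General Shares

**Theorem 4.** *Let $x$ be a strategyproof share rule of degree at most $d$, where $1\le d\le\ell-2$. Put $\Delta=\min\{2\lceil(d+1)/2\rceil,\ell-1\}$, and suppose that all quotas are always at least $\Delta$. Then there is*

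1. *a deterministic strategyproof rule with $|t_i-s_i|\le\Delta/2$; and*
2. *an unbiased, universally strategyproof rule with $\mathbb E(t_i-s_i)^2\le\Delta/4$.*

*Proof.* Let $b=\lceil(d+1)/2\rceil$. Arrange the clusters on a cycle, and let the graph $G$ join clusters at cyclic distance at most $b$. Its degree is $\Delta$. A set $S$ of at most $d\le2b-1$ clusters contains at most one maximal run of $b$ or more consecutive clusters. Hence $G-S$ is connected.

For each nonempty $S$ with $|S|\le d$, fix a spanning tree of $G-S$. By Lemma 2, there is a unique real flow on this tree with net inflows $kx^S$. This flow depends only on $v_S$. For $S=\emptyset$, do the same with the constant vector $kx^\emptyset-(k,0,\dots,0)$.

Adding these flows gives functions $\phi_{ij}=-\phi_{ji}$ on the edges of $G$ such that
$$s_i=k\,\mathbf 1\{i=1\}+\sum_{j\sim i}\phi_{ij}(v).$$
Only sets $S$ that avoid both $i$ and $j$ use the edge $ij$. So $\phi_{ij}$ ignores $v_i$ and $v_j$.

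For $i<j$, round $\phi_{ij}$ to $\lfloor\phi_{ij}+u_{ij}\rfloor$, and round $\phi_{ji}$ to the negative of that number. Define $t_i$ by the displayed formula with the rounded flows. Then $t$ is integral, has sum $k$, and is strategyproof.

Taking $u_{ij}=1/2$ proves (1). Taking independent uniform $u_{ij}\in[0,1)$ proves (2), since each edge then contributes an independent error with mean zero and variance at most $1/4$. In both cases the error is below $\Delta$, so $t_i\ge0$. ∎

### 6.2 The Price of Determinism

For $j\ne i$, put $J_j=[\ell]\setminus\{i,j\}$. We say that $j$ is *linked* to $i$ if $x_i^{J_j}$ is not identically zero.

**Theorem 5.** *Let each $\Omega_j$ be a bounded connected open subset of a Euclidean space, and let $x$ be a real-analytic strategyproof share rule. Suppose that $r$ clusters are linked to cluster $i$. As $k\to\infty$:*

1. *every deterministic strategyproof rule has $\sup_v|t_i-s_i|\ge r/2-o(1)$;*
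2. *every universally strategyproof rule has $\sup_v\mathbb E(t_i-s_i)^2\ge r/12-o(1)$.*

*The $o(1)$ terms depend only on $x$.*

The proof shows that each link contributes a rounding error that the other links cannot cancel.

Fix $i$ and a deterministic strategyproof rule $t$, and put $R=t_i-kx_i$. By Lemma 2, $R$ is the sum of the terms $R^S$ over the proper subsets $S$ of $[\ell]\setminus\{i\}$. Assign each such $S$ to the least $j\ne i$ that it omits. Let $h_j$ be the sum of the terms $R^S$ assigned to $j$, and let $F_j$ be the corresponding sum of the terms $x_i^S$. Both depend only on the reports in $J_j$. Since each $t_i^S$ is an integer,
$$R=\sum_{j\ne i}h_j,\qquad h_j\equiv-kF_j\pmod 1,\qquad |h_j|\le3^\ell\sup_v|R|.\tag{2}$$

We need two lemmas. Write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$.

**Lemma 3.** *For each $k$, there are finite sets $Y_m\subset\Omega_m$, independent of $t$, with the following property. Let the reports be independent and uniform on these sets. For every linked $j$ and every fixed integer $\nu\ne0$,*
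$$\sup\Big|\mathbb E\Big[\mathrm e(\nu kF_j)\prod_{m\in J_j}g_m\Big]\Big|\longrightarrow0\quad\text{as }k\to\infty.$$
*The supremum is over complex functions $g_m$ of $v_{J_j}$ such that $|g_m|\le1$ and $g_m$ ignores $v_m$.*

*Proof.* Write $J=J_j$, and define
$$D(y,y')=\sum_{T\subseteq J}(-1)^{|J\setminus T|}F_j(y_T,y'_{J\setminus T}).$$
Apply the Cauchy–Schwarz inequality once for each $m\in J$. That step duplicates coordinate $m$ and removes all copies of $g_m$. For any product distribution, the result is
$$\Big|\mathbb E\Big[\mathrm e(\nu kF_j)\prod_{m\in J}g_m\Big]\Big|^{2^{|J|}}\le\big|\mathbb E_{y,y'}\,\mathrm e(\nu kD(y,y'))\big|,\tag{3}$$
where $y$ and $y'$ are independent.

We have $D(y,y)=0$ and $D(y,v_J^\circ)=x_i^J(y)$. Since $j$ is linked, $D$ is a nonconstant analytic function, so its gradient is nonzero almost everywhere. Under the uniform distributions on the $\Omega_m$, the value of $D$ therefore has a density. By the Riemann–Lebesgue lemma, the right side of (3) tends to zero for these distributions.

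Now let each $Y_m$ consist of $N$ independent uniform points of $\Omega_m$. For fixed $k$, $\nu$, and $j$, the average on the right of (3) over these sets converges in probability to its continuous counterpart as $N\to\infty$. For each $k$, choose sets for which the two differ by at most $1/k$, for all linked $j$ and all $|\nu|\le k$. Then apply (3) on these sets. ∎

From now on, the reports are uniform on the $Y_m$. A *cylinder set* in $\prod_{m\in J_j}Y_m$ is an intersection $\bigcap_{m\in J_j}A_m$ in which membership in $A_m$ does not depend on coordinate $m$.

Take the $g_m$ in Lemma 3 to be indicators, and approximate the indicator of an arc from above and below by trigonometric polynomials. By (2), for every linked $j$ and every fixed arc $I$ of the circle,
$$\Pr(v_{J_j}\in A,\ h_j\bmod1\in I)=|I|\Pr(v_{J_j}\in A)+o(1),\tag{4}$$
uniformly over cylinder sets $A$.

**Lemma 4.** *Let $\varepsilon>0$. For each $j\ne i$, let $Z_j$ be a function of $v_{J_j}$. The domain of each $Z_j$ has a partition into at most $2^{\ell/\varepsilon^2}$ cylinder sets with the following property. Let $\pi_j(v,b)$ be the conditional probability of $Z_j=b$ on the cell containing $v_{J_j}$. Then for every tuple $(b_j)$,*
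$$\Big|\Pr(Z_j=b_j\text{ for all }j\ne i)-\mathbb E\prod_{j\ne i}\pi_j(v,b_j)\Big|\le\ell\varepsilon.$$

*Proof.* Fix $j$ and begin with the trivial partition. Suppose that some value $b$ and some cylinder set $A=\bigcap_mA_m$ satisfy
$$\big|\mathbb E[(\mathbf 1\{Z_j=b\}-\pi_j(v,b))\mathbf 1_A]\big|>\varepsilon.$$
Refine the partition by all the $A_m$. The cells remain cylinder sets, and their number grows by a factor of at most $2^\ell$. By Cauchy–Schwarz and Pythagoras, $\sum_b\mathbb E\,\pi_j(v,b)^2$ grows by more than $\varepsilon^2$. This sum is at most $1$, so the process stops within $\varepsilon^{-2}$ steps.

When it stops, the displayed quantity is at most $\varepsilon$ for all $b$ and $A$. By multilinearity, this remains true when $\mathbf 1_A$ is replaced by a product of $[0,1]$-valued functions, each ignoring one coordinate of $J_j$.

Now replace the factors $\mathbf 1\{Z_j=b_j\}$ by $\pi_j(v,b_j)$, one at a time. When replacing factor $j$, condition on $v_j$. Every other factor $m$ is $[0,1]$-valued and ignores $v_m$. So each replacement changes the expectation by at most $\varepsilon$. ∎

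*Proof of Theorem 5.* (1) Suppose, for a contradiction, that some $L<r/2$ bounds $\sup_v|R|$ for rules with arbitrarily large $k$. Choose an integer $Q$ such that
$$r(1-1/Q)>2(L+\ell/Q).$$
Put $Z_j=\lfloor Qh_j\rfloor/Q$. By (2), all the $Z_j$ take values in a fixed set of $B$ numbers, where $B$ does not depend on $k$. Call a tuple $(b_j)$ *forbidden* if $|\sum_jb_j|>L+\ell/Q$. By (2), the $Z_j$ never form a forbidden tuple.

Let $\eta=1/(2QB)$, and apply Lemma 4 with $\varepsilon=\eta^\ell/(2\ell B^\ell)$. Summing over the forbidden tuples gives
$$\mathbb E\sum_{(b_j)\text{ forbidden}}\ \prod_{j\ne i}\pi_j(v,b_j)\le\eta^\ell/2.\tag{5}$$

The number of cells is bounded independently of $k$. So by (4), all but an $o(1)$ fraction of the profiles $v$ have the following property: for each linked $j$, the distribution $\pi_j(v,\cdot)$ gives probability at least $1/(2Q)$ to each of the $Q$ residues modulo $1$.

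Fix such a profile, and call $b$ *heavy* for $j$ if $\pi_j(v,b)\ge\eta$. Every $j$ has a heavy value. A linked $j$ has one in each residue class, so its largest and smallest heavy values differ by at least $1-1/Q$.

The tuple of largest heavy values and the tuple of smallest heavy values thus have sums that differ by at least $r(1-1/Q)$. By the choice of $Q$, one of the two is forbidden. Hence the left side of (5) is at least $(1-o(1))\eta^\ell$, a contradiction.

(2) Let $E_m$ denote averaging over $v_m$. For $j\ne i$, put
$$R_j=E_j\prod_{m\in J_j}(\mathrm{Id}-E_m)R.$$
These are projections of $R$ onto mutually orthogonal subspaces, so $\mathbb ER^2\ge\sum_j\mathbb ER_j^2$.

The operator defining $R_j$ annihilates each $h_m$ with $m\ne j$, because $h_m$ ignores $v_m$. Therefore $R_j=h_j+\sum_{m\in J_j}\gamma_m$, where $\gamma_m$ is a real function of $v_{J_j}$ that ignores $v_m$. For linked $j$, Lemma 3 and (2) give $\mathbb E\,\mathrm e(\nu R_j)\to0$ for every fixed $\nu\ne0$, uniformly in $t$. For all real $z$,
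$$z^2\ge\operatorname{dist}(z,\mathbb Z)^2=\frac1{12}+\sum_{\nu\ge1}\frac{(-1)^\nu\cos(2\pi\nu z)}{\pi^2\nu^2}.$$
The series converges absolutely and uniformly. Hence $\mathbb ER_j^2\ge1/12-o(1)$ for each linked $j$, and $\mathbb ER^2\ge r/12-o(1)$.

This holds for every deterministic strategyproof rule under one finite distribution of profiles. It therefore holds for every lottery over such rules, and some profile attains at least the average. ∎

**Corollary 3.** *Fix $\ell\ge3$, and consider the $(\ell-2)$-Step Dollar rule. As $k\to\infty$, the least worst-case error of a deterministic strategyproof rule tends to $(\ell-1)/2$. The least worst-case mean squared error of a universally strategyproof rule lies between $(\ell-1)/12-o(1)$ and $(\ell-1)/4$.*

*Proof.* The shares are analytic and bounded away from zero, so Theorem 4 gives the upper bounds for large $k$. By Theorem 5, it remains to show that every $j\ne i$ is linked to $i$.

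Suppose that $j$ is not linked. Then the mixed difference of $x_i$ in the reports of $J_j=\{m_1,\dots,m_{\ell-2}\}$ vanishes identically. By analytic continuation, it vanishes for all reports with positive entries.

Give each $m_a$ two such reports. The first is nearly concentrated on $m_{a+1}$, where $m_{\ell-1}=i$. The second is nearly concentrated on $j$. Paths that miss a member of $J_j$ cancel in the mixed difference. The remaining paths that end at $i$ visit all of $J_j$ and never visit $j$.

If any member of $J_j$ uses its second report, the total probability of these paths tends to zero as the reports become concentrated. If all use their first report, it is at least $w_{m_1}-o(1)$. So the mixed difference is nonzero, a contradiction. ∎

With four clusters, Dollar can thus be rounded deterministically within quota, while 2-Step Dollar forces an error approaching $3/2$. A lottery that is only strategyproof in distribution achieves error below $1$ and mean squared error at most $1/4$, for every strategyproof share rule.

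### 6.3 Selecting a Single Agent

With one winner, the two kinds of strategyproofness can differ by nearly the largest possible factor. Suppose that whether an agent *qualifies* is a function of the other agents' reports, and that we wish to select a qualified agent. The best fixed winner succeeds at least $1/n$ times as often as any mechanism.

**Theorem 6.** *For all large $n$, there are finite report sets and a notion of qualification for $n$ agents such that the following holds under independent uniform reports. Some mechanism that selects one agent and is strategyproof in distribution selects a qualified agent with probability at least $1/3$. Every universally strategyproof mechanism that selects one agent does so with probability $O(\log n/n)$.*

*Proof.* Let $q=n-1$, $M=q^3$, and $\alpha=16\ln q/q$. Reports lie in $[M]$. Agent $n$ never qualifies, and her report does not affect qualification. For $i\le q$, call the pair $(i,v_{-i})$ a *line*. It consists of the $M$ profiles in $[M]^q$ obtained by varying $v_i$. Mark each line independently with probability $\alpha$, and let $i$ qualify when her line is marked.

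Call a profile *crowded* if more than $2\alpha q$ agents qualify. Select a qualified agent with probability $1/(2\alpha q)$ if her line contains no crowded profile. Give the remaining probability to agent $n$. This mechanism is feasible and strategyproof in distribution.

Given that a line is marked, the Chernoff bound shows that each of its profiles is crowded with probability at most $e^{-\alpha q/4}=q^{-4}$. The success probability therefore has mean at least $(1-1/q)/2$ over the markings. For large $q$, it is at least $1/3$ with probability at least $1/5$.

Now take a deterministic strategyproof mechanism, and fix the report of agent $n$. For distinct $i,j\le q$, fix all reports other than theirs. It cannot be that $i$ wins at $(v_i,v_j)$ and $j$ wins at $(v_i',v_j')$, since both would then win at $(v_i',v_j)$. So we can name a *favorite* in each pair, as a function of the other $q-2$ reports, such that any winner $i\le q$ is the favorite in all her pairs.

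There are at most $2^{q^2M^{q-2}}$ systems of favorites. In each system, the lines $(i,v_{-i})$ on which $i$ is the favorite in all her pairs are disjoint, so there are at most $M^{q-1}$ of them. The probability that more than $2\alpha M^{q-1}$ of them are marked is at most $\exp(-\alpha M^{q-1}/3)$.

Since $\alpha M=16q^2\ln q$, a union bound shows that, with probability $1-o(1)$, this happens for no system. In that event, every deterministic strategyproof mechanism succeeds with probability at most $2\alpha$, and so does every lottery over such mechanisms. For large $n$, some marking has both properties. ∎

## 7 Conclusion

Whether strategyproof apportionment needs a lottery depends on how the reports interact. For additive shares, a deterministic rule meets the quotas and the target size exactly. ExactDollarPartition can therefore be made deterministic, or run with a public seed at no change in any agent's selection probability. For general shares, determinism can cost $(\ell-1)/2$ seats in the limit of many seats, and it costs no more when the quotas are large enough.

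Two gaps remain. We do not know whether the logarithmic error in Theorem 3 can be reduced to a constant independent of $\ell$. We have also shown Theorem 4 to be tight only for $d=\ell-2$. The best error for a fixed degree $d\ge2$ and many clusters is open.

## References

[1] N. Alon, F. Fischer, A. D. Procaccia, M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.

[2] H. Aziz, O. Lev, N. Mattei, J. S. Rosenschein, T. Walsh. Strategyproof peer selection using randomization, partitioning, and apportionment. *Artificial Intelligence* 275, 2019. arXiv:1604.03632.

[3] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45, 1992.

[4] M. L. Balinski, H. P. Young. The quota method of apportionment. *American Mathematical Monthly* 82, 1975.

[5] A. Bjelde, F. Fischer, M. Klimm. Impartial selection and the power of up to two choices. *ACM Transactions on Economics and Computation* 5, 2017.

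[6] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103, 2013.

[7] J. Cembrano, F. Fischer, D. Hannon, M. Klimm. Impartial selection with additive guarantees via iterated deletion. arXiv:2205.08979, 2022.

[8] J. Cembrano, S. M. Griesbach, M. J. Stahlberg. Deterministic impartial selection with weights. arXiv:2310.14991, 2023.

[9] G. de Clippel, H. Moulin, N. Tideman. Impartial division of a dollar. *Journal of Economic Theory* 139, 2008.

[10] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[11] P. Gölz, D. Peters, A. D. Procaccia. In this apportionment lottery, the house always wins. *Operations Research* 74(1). arXiv:2202.11061.

[12] G. Grimmett. Stochastic apportionment. *American Mathematical Monthly* 111, 2004.

[13] R. Holzman, H. Moulin. Impartial nominations for a prize. *Econometrica* 81, 2013.

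[14] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.

[15] N. Mattei, P. Turrini, S. Zhydkov. PeerNomination: Relaxing exactness for increased accuracy in peer selection. *IJCAI*, 2020.

[16] A. Niemeyer, J. Preusser. Optimal allocation with peer information. Working paper, 2024.

[17] J. G. van der Corput. Verteilungsfunktionen. *Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam* 38, 1935.
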